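# Competing with the Best Trend and Seasonality Decomposition in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a forecaster for time series with a trend, several seasonalities, abrupt changes and outliers. Fix the number $P$ of seasonal components, and suppose that their integer periods and the record length $N$ are known. On every sequence with values in $[-1,1]$, the forecaster's total one-step squared error exceeds the in-sample error of any decomposition by $O((1+s)\log^{P+3}N)$. Here $s$ counts the outliers and the nonzero trend and seasonal differences of the decomposition, including initial values. The constant depends only on $P$, and the bound is optimal up to the logarithmic factor. It requires no noise model, no spacing between changes and no identifiability of the components. The forecaster uses $O(N\log^{P+4}N)$ arithmetic operations, although finding the sparsest exact decomposition is NP-hard already for level shifts and one seasonality. The same construction forecasts bounded conditional quantiles under heavy-tailed, heteroskedastic noise, given a linear growth condition on the conditional distribution function.

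## 1 Introduction

A common reason to decompose a time series is to forecast it. Once the trend and the seasonal patterns have been separated, each can be extrapolated, as in TBATS (De Livera et al., 2011) and Prophet (Taylor and Letham, 2018). Abrupt changes show why this should help. After a level shift, a forecaster ought to relearn one number and keep everything it knows about the weekly and yearly patterns.

Cho and Matteson (2026) build this idea into BASTION, a Bayesian model with shrinkage priors on the second differences of the trend, the seasonal differences of each seasonal component, and additive outliers. They characterize when a quadratically penalized decomposition is unique, and show that uniqueness can fail. They leave for future work the question of what decomposition contributes to forecasting under structural breaks and heteroskedastic noise.

We give a worst-case answer. The *regret* of a forecaster against a decomposition is its total squared prediction error minus the residual sum of squares of that decomposition. The decomposition may be chosen after seeing the whole record. For bounded data and a fixed number of known periods, we show that one fast forecaster pays only a polylogarithmic amount of regret for each change in each component. This holds however long the periods are and whatever arithmetic relations they satisfy. We know of no earlier polynomial-time forecaster with this guarantee, even for one seasonality.

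The difficulty is that the components can cancel one another. An unexpected observation could be an outlier, a break in the trend, or a change in any one season, and the number of explanations grows exponentially over time. Our forecaster never chooses among them. It tests its own forecasts and errors at many scales, and we prove that passing these tests rules out every substantially better decomposition.

Section 2 discusses earlier work, and Section 3 states the guarantees for point and quantile forecasts. Section 4 constructs the forecaster. Section 5 gives statistical and computational lower bounds. Complete proofs are in Appendix A.

## 2 Related Work

STL (Cleveland et al., 1990), STR (Dokumentov and Hyndman, 2022), RobustSTL (Wen et al., 2019) and BASTION fit components to an observed record. Grantham (2026) studies exact changepoint optimization with a persistent seasonal pattern. These methods do not come with regret bounds.

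Online learning provides three general approaches.

- Exponential weighting with a sparsity prior has regret proportional to the number of nonzero coefficients (Gerchinovitz, 2013), but no efficient implementation is known for the present design. Efficient methods with such rates need further conditions (Gaillard and Wintenberger, 2018), and general designs face complexity-theoretic obstacles (Zhang et al., 2014).
- Aggregating restarted regressions (Hazan and Seshadhri, 2009) is efficient, but relearns every seasonal pattern after every change.
- Sparse coding (Zhang et al., 2023) combines several dictionaries efficiently, but gives a square-root rate.

Table 1 compares the resulting bounds.

| Approach | Regret | Example | Known to be efficient |
|---|---|---|---|
| Sparse exponential weights | $s$ | $N^{1/2}$ | No |
| Restarted regression | $s\sum_i k_i$ | $N$ | Yes |
| Sparse coding | $\sqrt{Ns}$ | $N^{3/4}$ | Yes |
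| This paper | $s$ | $N^{1/2}$ | Yes |

*Table 1: Bounds obtained by specializing each approach to bounded components with periods $k_i$, omitting logarithmic factors. The example has one period, with $k_1$ and $s$ both of order $\sqrt N$.*

Nearly optimal efficient forecasters are known for a single trend of bounded variation or a single piecewise polynomial trend (Baby and Wang, 2019, 2020, 2021). Chatterjee and Goswami (2022) treat functions that are regular on the cells of a rectangular partition, and Liautaud et al. (2025) treat Besov classes. These are the closest positive results. A sum of simple components, however, can require a very fine partition. Our bound adds the complexities of the components.

The construction uses several established ideas. We choose forecasts so that a bettor cannot gain, which is defensive forecasting (Vovk et al., 2005). The bets may depend on the current forecast, as in Chernov et al. (2010). Their multiplicative form follows Cesa-Bianchi et al. (2007), and the grid of rates follows van Erven and Koolen (2016). The filters are products of undecimated Haar filters (Coifman and Donoho, 1995), which Renaud et al. (2003) used for forecasting. The counting arguments for sumsets are standard in additive combinatorics (Tao and Vu, 2006). What is new is a small family of bets that controls all sparse decompositions at once, uniformly in the periods.

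## 3 Forecasting as a Penalized Regression Problem

Let $N\ge4$. A forecaster announces $\hat y_t$ after seeing $y_1,\dots,y_{t-1}$. Let $B$ be the backshift operator on $\mathbb R^N$, with the convention $x_t=0$ for $t\le0$, and put $\Delta=1-B$. We write $\|x\|$ for the Euclidean norm and $\|x\|_0$ for the number of nonzero entries.

Fix lags $\ell_1,\dots,\ell_d\in\{1,\dots,N\}$, with repetitions allowed. For $I\subseteq\{1,\dots,d\}$, define

$$D_I=\prod_{i\in I}(1-B^{\ell_i}).$$

Put $c_\emptyset(x)=\|x\|_0$, and for $r=|I|\ge1$ put

$$c_I(x)=\min\Big\{\|D_Ix\|_0,\ N^{\frac{2r-1}{2r+1}}\|D_Ix\|_1^{\frac{2}{2r+1}}\Big\}.$$

The first expression suits abrupt changes and the second suits gradual ones. The cost of a signal is that of its cheapest finite decomposition:

$$\operatorname{cost}(\mu)=\inf\Big\{\sum_j c_{I_j}(x_j):\ \mu=\sum_j x_j,\ I_j\subseteq\{1,\dots,d\}\Big\}.$$

Throughout, $C_d$ and $C_P$ denote constants that depend only on their subscripts and may change between occurrences.

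### 3.1 Oracle Inequality

**Theorem 1 (Oracle Inequality).** *There is a deterministic forecaster, depending only on $N$ and the lags, such that for every $y\in[-1,1]^N$,*

$$\|y-\hat y\|^2\le\inf_{\mu\in\mathbb R^N}\Big\{\|y-\mu\|^2+C_d\big(1+\operatorname{cost}(\mu)\big)\log^{d+1}N\Big\}.$$

*It uses at most $C_dN\log^{d+2}N$ arithmetic operations in total.*

*Proof.* Run the forecaster of Section 4 with feedback $e_t=(y_t-\hat y_t)/2$, which is admissible in the sense defined there. We have

$$\|y-\hat y\|^2-\|y-\mu\|^2=4\langle e,\mu-\hat y\rangle-\|\mu-\hat y\|^2.$$

Apply Theorem 3 with $\beta=1/4$. The operations are counted in Section 4.4. ∎

The theorem needs no identifiability condition. If a signal has several decompositions, the forecaster is charged for the cheapest, and the individual components need not be bounded.

For a trend and seasonal periods $k_1,\dots,k_P\le N$, take the lags $(1,1,k_1,\dots,k_P)$. In the following corollaries $y\in[-1,1]^N$ and

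$$\mu=T+\sum_{i=1}^PS_i+\zeta,$$

where $\zeta$ is the outlier component.

**Corollary 1.1 (Abrupt changes).** *The regret against $\mu$ is at most $C_P(1+s)\log^{P+3}N$, where*

$$s=\|\Delta^2T\|_0+\sum_{i=1}^P\|(1-B^{k_i})S_i\|_0+\|\zeta\|_0.$$

*The bound remains valid if any seasonal term is replaced by*

$$s_i=\#\{t\le k_i:(\Delta^2S_i)_t\ne0\}+\#\{t>k_i:S_{i,t}\ne S_{i,t-k_i}\}.$$

*Proof.* The first claim follows from $\operatorname{cost}(\mu)\le s$. For the second, split $(1-B^{k_i})S_i$ into its first $k_i$ entries, which equal those of $S_i$, and the remaining entries. Applying $\Delta^2$ to each part gives $\|\Delta^2(1-B^{k_i})S_i\|_0\le3s_i+2$. ∎

The count $s_i$ corresponds to the parameterization in BASTION, which shrinks second differences within the first cycle. A long seasonal pattern with few kinks is therefore inexpensive.

**Corollary 1.2 (Gradual changes).** *Let $V_0=\sum_{t>2}|(\Delta^2T)_t|$ and $V_i=\sum_{t>k_i}|S_{i,t}-S_{i,t-k_i}|$. The regret against $\mu$ is at most*

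$$C_P\Big(1+N^{3/5}V_0^{2/5}+\sum_{i=1}^P\big(k_i+N^{1/3}V_i^{2/3}\big)+\|\zeta\|_0\Big)\log^{P+3}N.$$

*Proof.* The operators $D_I$ are invertible. We can therefore split each component into a part generated by its initial differences and a part generated by its later differences. Charge the first part by its count and the second by its variation. ∎

**Corollary 1.3 (Unknown periods).** *If only $P$ and $N$ are known, the bounds of Corollaries 1.1 and 1.2 can be attained for all periods simultaneously, using $C_PN^{P+1}\log^{P+4}N$ operations.*

*Proof.* Run one forecaster for each of the $N^P$ lists of periods. Squared loss on $[-1,1]$ is $1/8$-exp-concave. Exponentially weighted averaging therefore adds at most $8P\log N$ to the loss of the best of them (Cesa-Bianchi and Lugosi, 2006, Section 3.3). ∎

### 3.2 Handling Heavy Tails and Heteroskedasticity

For unbounded observations we forecast quantiles. Let $y_t$ be adapted to a filtration $(\mathcal F_t)$, which may include latent variables. Write $F_t(x)=\Pr(y_t\le x\mid\mathcal F_{t-1})$.

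**Theorem 2 (Quantile Forecasts).** *Let $\tau\in(0,1)$, $\kappa>0$ and $s\ge0$. Suppose that $q_t\in[-1,1]$ is $\mathcal F_{t-1}$-measurable and that, almost surely, $\operatorname{cost}(q)\le s$, $F_t(q_t)=\tau$, and*

$$|F_t(x)-\tau|\ge\kappa|x-q_t|\qquad\text{for all }x\in[-1,1]\text{ and }t\le N.\tag{1}$$

*A forecaster depending only on $\tau$, $N$ and the lags, with the operation count of Theorem 1, satisfies*

$$\mathbb E\|\hat y-q\|^2\le C_d\,\kappa^{-2}(1+s)\log^{d+1}N.$$

*Proof.* Use the quantile score as feedback in Theorem 3. Details are in Appendix A.3. ∎

For example, let $y_t=\mu_t+\sigma_t\epsilon_t$, where $\mu_t$ and $\sigma_t\in(0,\bar\sigma]$ are $\mathcal F_{t-1}$-measurable. Suppose that $\epsilon_t$ is independent of $\mathcal F_{t-1}$ and has a fixed positive continuous density with $\tau$-quantile $z_\tau$. Then $q_t=\mu_t+z_\tau\sigma_t$. Provided $|q_t|\le1$, condition (1) holds with $\kappa$ depending only on the density, $\tau$ and $\bar\sigma$.

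No moments are needed in this example. For the median of symmetric noise, the volatility contributes nothing to $\operatorname{cost}(q)$. At other levels it contributes at most $\operatorname{cost}(z_\tau\sigma)$. Seasonal volatility, which Cho and Matteson found in electricity demand, is thus charged like another seasonal component.

**Corollary 2.1 (Prediction intervals).** *Suppose that the hypotheses of Theorem 2 hold at two levels $\tau_1<\tau_2$, and that each $F_t$ is $\bar\kappa$-Lipschitz. Let $p_t$ be the conditional probability, given $\mathcal F_{t-1}$, that $\hat y_t^{(1)}<y_t\le\hat y_t^{(2)}$. Then*

$$\frac1N\sum_{t=1}^N\mathbb E\big(p_t-(\tau_2-\tau_1)\big)^2\le C_d\frac{\bar\kappa^2}{\kappa^2}\,\frac{(1+s)\log^{d+1}N}{N}.$$

*Proof.* We have $p_t=\big(F_t(\hat y_t^{(2)})-F_t(\hat y_t^{(1)})\big)_+$. Hence $|p_t-(\tau_2-\tau_1)|\le\bar\kappa\sum_{j=1}^2|\hat y_t^{(j)}-q_t^{(j)}|$. Square this and apply Theorem 2. ∎

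## 4 Betting Perspective

Both theorems come from one sequential game. At time $t$ the forecaster announces $\hat y_t\in[-1,1]$ and then receives feedback $e_t\in[-1,1]$. Positive feedback indicates that the forecast was too low. Feedback is *admissible* if $e_t\hat y_t\le0$ whenever $|\hat y_t|=1$.

### 4.1 Multiscale Filters

For a polynomial $p$, let $p[j]$ be its coefficient of $z^j$, with $p[j]=0$ for $j<0$. Norms of $p$ refer to its coefficient sequence, and $px$ means $p(B)x$.

Put $a_m(z)=(1+z+\dots+z^{m-1})/m$. Let $H_i$ be the least power of two with $H_i\ell_i\ge N$, so that $H_i\ell_i\le2N$. For $m\in\{1,2,4,\dots,H_i\}$, define

$$(\phi_{i,m},\chi_{i,m})=\begin{cases}(a_m+a_{2m},\ a_m-a_{2m}),&m<H_i,\\(a_m,\ a_m),&m=H_i.\end{cases}$$

A *scale* is a vector $h=(h_1,\dots,h_d)$ with $h_i\in\{1,2,4,\dots,H_i\}$. The number of scales is $J\le(2+\log_2N)^d$. Set

$$\phi_h(z)=\prod_{i=1}^d\phi_{i,h_i}(z^{\ell_i}),\qquad\chi_h(z)=\prod_{i=1}^d\chi_{i,h_i}(z^{\ell_i}),\qquad\psi_h=\phi_h\chi_h.$$

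The filters $\psi_h$ sum to the identity (Lemma 1).

### 4.2 Tiles

At scale $h$, define

$$G=\Big\{\sum_{i=1}^d n_i\ell_i:\ n_i\in\{0,\dots,2h_i-1\}\Big\},\qquad g=|G|,\qquad\Gamma=G-G.$$

Sums and differences of sets are taken elementwise, and $3\Gamma$ means $\Gamma+\Gamma+\Gamma$.

Partition $\{1,\dots,N\}$ into *tiles* greedily. Take the first unassigned time $c$ as a center, let its tile consist of all unassigned times in $c+\Gamma$, and repeat. A tile typically contains a few nearby phases in each of several nearby cycles.

For a tile $U$, put $U^+=(U-G)\cap\{1,\dots,N\}$. The values of $\phi_hx$ on $U$ depend only on the values of $x$ on $U^+$.

### 4.3 The Forecaster

Fix a scale $h$. Define $\phi^t\in\ell_2(\mathbb Z)$ by $\phi^t(u)=\phi_h[t-u]$, and for each tile put

$$Z_{U,n}=\sum_{t\in U,\ t\le n}e_t\phi^t.$$

For a time $t$ in the tile $U$, we use two features:

$$f_t=-(\psi_h\hat y)_t,\qquad w_t=\langle Z_{U,t-1},\phi^t\rangle.$$

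A bet on $f$ gains when the forecast would improve by losing its own component at scale $h$. A bet on $w$ gains when errors accumulate within a tile.

For a feature $b$, a rate $\lambda$ and a weight $\alpha\in(0,1)$, define the *account*

$$K_n(b,\lambda,\alpha)=\prod_U\Big[1-\alpha+\alpha\prod_{t\in U,\ t\le n}(1+\lambda e_tb_t)\Big].\tag{2}$$

Expanding the outer product gives a mixture over all sets of tiles on which to bet.

Put $\theta=128^d$, $\lambda_0=1/(4\theta)$ and $\Lambda=\{2^{-j}\lambda_0:0\le j\le\lceil\log_2N\rceil\}$. At every scale, open the accounts

$$K_n(w,\lambda_0,1/N)\qquad\text{and}\qquad K_n(f,\lambda,1-1/N),\quad\lambda\in\Lambda.$$

Let $W_n$ be the sum of all accounts over all scales. Appendix A.2 shows that

$$W_t-W_{t-1}=e_t\,\gamma_t\,(\xi_t-\hat y_t),\tag{3}$$

where $\gamma_t>0$ and $\xi_t$ are determined by the past. **The forecast $\hat y_t$ is the point of $\{-1,-1+1/N,\dots,1\}$ nearest to $\xi_t$,** with ties broken downward.

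**Theorem 3 (Feedback Inequality).** *For every admissible feedback sequence, every $\mu\in\mathbb R^N$ and every $\beta\in[1/N,1]$,*

$$\langle e,\mu-\hat y\rangle\le\beta\|\mu-\hat y\|^2+\frac{C_d}{\beta}\big(1+\operatorname{cost}(\mu)\big)\log^{d+1}N.$$

*Proof.* At each scale, one change in one component affects at most $7^d$ tiles. On unaffected tiles, $\psi_h(\mu-\hat y)$ equals $-\psi_h\hat y$, which does not involve $\mu$ and is controlled by the bets on $f$. The bets on $w$ control the affected tiles at a logarithmic price each. The full argument is in Appendices A.1 and A.2. ∎

### 4.4 Implementation

Fix a scale, and let $\rho[j]=\langle\phi^t,\phi^{t-j}\rangle$. This sequence does not depend on $t$ and is supported on $\Gamma$.

The filters, $\rho$, $\Gamma$ and $3\Gamma$ can be computed by $O_d(1)$ multiplications of polynomials of degree $O_d(N)$. By Lemma 2 and its proof, there are $O_d(N/g)$ centers and $|3\Gamma|\le6^dg$. The tiles can therefore be formed in $O_d(N)$ further operations.

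Within the same budget, color the tiles greedily so that distinct centers differing by an element of $3\Gamma$ receive different colors. Lemma 2(c) shows that $7^d$ colors suffice. If $u$ and $t$ lie in distinct tiles of the same color, then $t-u\notin\Gamma$, so $\rho[t-u]=0$. Consequently

$$w_t=\sum_{u<t}\rho[t-u]\,e_u\,\mathbf 1\{u\text{ and }t\text{ have the same color}\}.$$

Thus $w$, and the part of $f$ determined by the past, require $7^d+1$ causal convolutions with known filters. Each takes $O(N\log^2N)$ operations online: whenever the left half of a dyadic interval is complete, add its contribution to the right half by a fast Fourier transform. This device goes back to Fischer and Stockmeyer (1974).

Only one factor of (2) changes at each time, so each account is updated in $O(1)$ operations. Summing over the $J$ scales gives $O_d(N\log^{d+2}N)$ operations.

For rational feedback and fixed $d$, the algorithm also has polynomial bit complexity if the convolutions are evaluated directly. The forecasts lie on a grid, so every feature and every account is a rational number of polynomial length.

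## 5 Lower Bounds

A standard random-sign argument shows that the powers of $s$, $N$ and $V_i$ in Corollaries 1.1 and 1.2 cannot be improved, even with a single component.

**Theorem 4 (Necessary Regret).** *Let $1\le n\le N$ be an integer. For every forecaster there are $y,x\in[-1,1]^N$ with*

$$\|y-\hat y\|^2\ge\|y-x\|^2+n/4$$

*and $\|D_Ix\|_0\le2^{|I|}n$ for all $I$. Given $r\in\{1,2\}$ and a lag $\ell\le n$, the last condition can instead be taken to be*

$$N^{\frac{2r-1}{2r+1}}\|(1-B^\ell)^rx\|_1^{\frac2{2r+1}}\le8n.$$

*Proof.* Fit the signs of $n$ disjoint bumps to independent random signs. See Appendix A.4. ∎

One might try to forecast by first finding the sparsest decomposition of the past. Doing this exactly is intractable unless P = NP.

**Theorem 5 (Hardness of Exact Decomposition).** *Given a rational vector $y\in[-1,1]^N$ and integers $k$ and $s$, it is NP-hard to decide whether $y=T+S$ for some $T,S\in\mathbb R^N$ with*

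$$\|\Delta T\|_0+\|(1-B^k)S\|_0\le s.$$

*Proof.* Decompositions correspond to flows on a grid, and the problem contains the rectilinear Steiner tree problem. See Appendix A.5. ∎

## 6 Conclusion

For bounded data and a fixed number of periods, the regret for a sum of trend, seasonal and outlier components is at most the sum of their individual costs, up to logarithmic factors. With known periods this is attainable in nearly linear time. Neither the ambiguity of the components nor the hardness of finding the sparsest decomposition prevents it.

The forecaster does not estimate the individual components. Its constants grow exponentially with $P$ and have not been optimized, and we have not evaluated it on data. It remains open whether an efficient forecaster can achieve a power of $\log N$ that does not depend on $P$.

## References

Baby, D. and Wang, Y.-X. (2019). Online forecasting of total-variation-bounded sequences. *NeurIPS*.

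Baby, D. and Wang, Y.-X. (2020). Adaptive online estimation of piecewise polynomial trends. *NeurIPS*.

Baby, D. and Wang, Y.-X. (2021). Optimal dynamic regret in exp-concave online learning. *COLT*.

Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66.

Chatterjee, S. and Goswami, S. (2022). Spatially adaptive online prediction of piecewise regular functions. arXiv:2203.16587.

Chernov, A., Kalnishkan, Y., Zhdanov, F. and Vovk, V. (2010). Supermartingales in prediction with expert advice. *Theoretical Computer Science*, 411.

Cho, J. B. and Matteson, D. S. (2026). BASTION: A Bayesian framework for trend and seasonality decomposition. arXiv:2601.18052.

Cleveland, R. B., Cleveland, W. S., McRae, J. E. and Terpenning, I. (1990). STL: A seasonal-trend decomposition procedure based on loess. *Journal of Official Statistics*, 6.

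Coifman, R. R. and Donoho, D. L. (1995). Translation-invariant de-noising. In *Wavelets and Statistics*. Springer.

De Livera, A. M., Hyndman, R. J. and Snyder, R. D. (2011). Forecasting time series with complex seasonal patterns using exponential smoothing. *JASA*, 106.

Dokumentov, A. and Hyndman, R. J. (2022). STR: Seasonal-trend decomposition using regression. *INFORMS Journal on Data Science*, 1.

Fischer, M. J. and Stockmeyer, L. J. (1974). Fast on-line integer multiplication. *Journal of Computer and System Sciences*, 9.

Gaillard, P. and Wintenberger, O. (2018). Efficient online algorithms for fast-rate regret bounds under sparsity. arXiv:1805.09174.

Garey, M. R. and Johnson, D. S. (1977). The rectilinear Steiner tree problem is NP-complete. *SIAM Journal on Applied Mathematics*, 32.

Gerchinovitz, S. (2013). Sparsity regret bounds for individual sequences in online linear regression. *JMLR*, 14.

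Grantham, M. (2026). GRACE: A general, exact changepoint calculus. arXiv:2609.28831.

Hazan, E. and Seshadhri, C. (2009). Efficient learning algorithms for changing environments. *ICML*.

Liautaud, P., Gaillard, P. and Wintenberger, O. (2025). Minimax adaptive online nonparametric regression over Besov spaces. arXiv:2505.19741.

Renaud, O., Starck, J.-L. and Murtagh, F. (2003). Prediction based on a multiscale decomposition. *International Journal of Wavelets, Multiresolution and Information Processing*, 1.

Tao, T. and Vu, V. (2006). *Additive Combinatorics*. Cambridge University Press.

Taylor, S. J. and Letham, B. (2018). Forecasting at scale. *The American Statistician*, 72.

van Erven, T. and Koolen, W. M. (2016). MetaGrad: Multiple learning rates in online learning. *NeurIPS*.

Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. *AISTATS*.

Wen, Q., Gao, J., Song, X., Sun, L., Xu, H. and Zhu, S. (2019). RobustSTL: A robust seasonal-trend decomposition algorithm for long time series. *AAAI*.

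Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*.

Zhang, Z., Cutkosky, A. and Paschalidis, I. C. (2023). Unconstrained dynamic regret via sparse coding. arXiv:2301.13349.

---

# Supplementary Materials

## A Proofs

We write $\|x\|_E$ for the Euclidean norm of the restriction of $x$ to a set $E$.

### A.1 Properties of the Filters and Tiles

**Lemma 1.** *We have $\sum_h\psi_h=1$. For each $h$, $0<\psi_h[0]\le1$, $\|\phi_h\|_1\le2^d$ and $\|\psi_h\|_1\le2^d$. For every $x\in\mathbb R^N$,*

$$\sum_h\|\chi_hx\|^2\le\|x\|^2.\tag{4}$$

*Proof.* The product $\phi_{i,m}\chi_{i,m}$ equals $a_m^2-a_{2m}^2$ for $m<H_i$ and $a_m^2$ for $m=H_i$. These products sum to $a_1^2=1$, and their constant coefficients are $3/(4m^2)$ and $1/m^2$ respectively. Also $\|\phi_{i,m}\|_1\le2$ and $\|\chi_{i,m}\|_1=1$. Taking products over $i$ proves everything except (4).

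Fix $i$, and evaluate the one-lag filters at $z=B^{\ell_i}$. For $m<H_i$ and $u=a_m(z)x$,

$$a_{2m}(z)x=\tfrac12(u+z^mu),\qquad\chi_{i,m}(z)x=\tfrac12(u-z^mu).$$

Since $\|z^mu\|\le\|u\|$, the parallelogram law gives

$$\|a_{2m}(z)x\|^2+\|\chi_{i,m}(z)x\|^2\le\|a_m(z)x\|^2.$$

Summing over $m<H_i$ yields $\sum_{m\le H_i}\|\chi_{i,m}(z)x\|^2\le\|x\|^2$. Apply this for each $i$ in turn. ∎

Call $p(z)=\prod_ip_i(z^{\ell_i})$ *flat at scale $h$* if each $p_i$ has degree less than $2h_i$ and coefficients of absolute value at most $2/h_i$. Both $\phi_h$ and $\chi_h$ are flat. The next lemma is the reason that no constant depends on the lags.

**Lemma 2.** *At every scale $h$:*

*(a) A flat polynomial $p$ is supported on $G$ and satisfies $\|p\|^2\le64^d/g$.*

*(b) Each tile has at most $2^dg$ elements, and there are at most $(4d+1)N/g$ tiles.*

*(c) For every integer $u$, at most $7^d$ centers lie in $u+3\Gamma$. Hence at most $7^d$ tiles $U$ have $U^+\cap(u+G)\ne\emptyset$, and at most $7^d$ have $u\in U^+$.*

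*Proof.* Let $Q=\prod_i\{0,\dots,2h_i-1\}$ and $\pi(n)=\sum_in_i\ell_i$, so that $G=\pi(Q)$. A signed sum of $j$ copies of $Q$ is a box covered by $j^d$ translates of $Q$. Therefore a signed sum of $j$ copies of $G$ has at most $j^dg$ elements.

(a) The support claim is immediate. Let $F\subseteq Q$ be a fiber of $\pi$, and let $R\subseteq Q$ contain one preimage of each element of $G$. Addition is injective on $F\times R$, because the image of a sum under $\pi$ determines its summand in $R$. Hence

$$|F|\,g\le|Q+Q|\le4^d\prod_ih_i.$$

Each coefficient of $p$ is a sum over one fiber of terms bounded in absolute value by $2^d/\prod_ih_i$. It is therefore at most $8^d/g$ in absolute value. There are at most $g$ nonzero coefficients.

(b) A tile lies in a translate of $\Gamma$, which has at most $2^dg$ elements. By construction, distinct centers do not differ by an element of $\Gamma$, so the sets $c+G$ are disjoint. They lie in $\{1,\dots,(4d+1)N\}$ because $h_i\ell_i\le2N$.

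(c) For centers $c\in u+3\Gamma$, the disjoint sets $c+G$ lie in $u+3\Gamma+G$, which has at most $7^dg$ elements. If $U^+$ meets $u+G$, then the center of $U$ lies in $u+G+G+\Gamma$. This is contained in $u+3\Gamma$, since $0\in G$ implies $G\subseteq\Gamma$. The last claim follows from $u\in u+G$. ∎

Define

$$\operatorname{pen}_h(\mu)=\sum_U\min\{1,\|\chi_h\mu\|_{U^+}\},$$

where the sum is over the tiles at scale $h$.

**Lemma 3.** *For every $h$ and $\mu$, $\operatorname{pen}_h(\mu)\le C_d\operatorname{cost}(\mu)$.*

*Proof.* The function $\operatorname{pen}_h$ is subadditive, so it suffices to prove $\operatorname{pen}_h(x)\le C_dc_I(x)$ for every $I$ and $x$.

For $m<H_i$ we have $\chi_{i,m}=m(1-z)a_m^2/2$. For $m=H_i$ we have $m(1-z)a_m^2=(1-z^m)a_m$. At $z=B^{\ell_i}$ this equals $\chi_{i,m}(z)$, because $B^{H_i\ell_i}=0$. The polynomial $a_m^2$ has degree less than $2m$ and coefficients at most $1/m$. Using these factorizations for $i\in I$ gives

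$$\chi_hx=\Big(\prod_{i\in I}h_i\Big)\,p(B)D_Ix,$$

where $p$ is flat at scale $h$.

Let $\delta_t$ be the $t$th unit vector. By Lemma 2, $p(B)\delta_t$ has norm at most $8^dg^{-1/2}$, and its support meets $U^+$ for at most $7^d$ tiles. Expanding $D_Ix$ in unit vectors gives

$$\operatorname{pen}_h(x)\le7^d\|D_Ix\|_0.$$

Now let $r=|I|\ge1$ and $V=\|D_Ix\|_1$. Since $h_i\le g$, the same expansion gives

$$\sum_U\|\chi_hx\|_{U^+}\le56^dg^{r-1/2}V.$$

Together with the bound on the number of tiles, this yields

$$\operatorname{pen}_h(x)\le C_d\min\{N/g,\ g^{r-1/2}V\}\le C_dN^{\frac{2r-1}{2r+1}}V^{\frac2{2r+1}}.$$

The last step bounds the minimum by the geometric mean with weights $\frac{2r-1}{2r+1}$ and $\frac2{2r+1}$. ∎

### A.2 Proof of Theorem 3

**Step 1: the accounts stay bounded.** By Lemma 1, $|f_t|\le2^d$. Every coordinate of $Z_{U,n}$ is at most $2^d$ in absolute value, so $|w_t|\le4^d$. Thus $|\lambda e_tb_t|\le1/2$ in every account, and all factors in (2) are positive.

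Consider one account at time $t$. Let $M$ be the inner product in (2), up to time $t-1$, for the tile containing $t$. Then

$$K_t-K_{t-1}=e_t\,\lambda b_t\,\frac{\alpha M}{1-\alpha+\alpha M}\,K_{t-1}.$$

The feature $w_t$ is determined by the past. The feature $f_t$ equals $-\psi_h[0]\hat y_t$ plus a quantity determined by the past. Summing over accounts proves (3). Since $0<\psi_h[0]\le1$ and $\lambda\le1$, we also obtain $0<\gamma_t\le W_{t-1}$.

If $|\xi_t|\le1$, then $|\xi_t-\hat y_t|\le1/N$, so $W_t\le(1+1/N)W_{t-1}$. If $|\xi_t|>1$, then $|\hat y_t|=1$ and $\xi_t-\hat y_t$ has the sign of $\hat y_t$. Admissibility then gives $W_t\le W_{t-1}$. Hence every account is at most $3W_0$ at all times.

Put $L=\log(12NW_0)$. Since $W_0=J(1+|\Lambda|)$, we have $1\le L\le C_d\log N$.

Fix a scale. We bound each account from below by one term in the expansion of (2). There are at most $N$ tiles and $(1-1/N)^N\ge1/4$. Thus, for any family $\mathcal A$ of tiles with union $A$,

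$$K_N(f,\lambda,1-1/N)\ge\tfrac14N^{-|\mathcal A|}\prod_{t\notin A}(1+\lambda e_tf_t).$$

Likewise, for any tile $U$ and any $n\le N$,

$$K_n(w,\lambda_0,1/N)\ge\frac1{4N}\prod_{t\in U,\ t\le n}(1+\lambda_0e_tw_t).$$

Take logarithms, and use $e_t^2\le1$ and $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. This gives

$$\sum_{t\notin A}e_tf_t\le\lambda\sum_{t\notin A}f_t^2+\frac{L(1+|\mathcal A|)}{\lambda}\qquad(\lambda\in\Lambda),\tag{5}$$

$$\sum_{t\in U,\ t\le n}e_tw_t\le\lambda_0\sum_{t\in U}w_t^2+\frac L{\lambda_0}.\tag{6}$$

**Step 2: filtered errors are small on every tile.** Let $R=\max_n\|Z_{U,n}\|$. Lemma 2 gives $|U|\,\|\phi_h\|^2\le\theta$, so $\sum_{t\in U}w_t^2\le\theta R^2$ by Cauchy–Schwarz. Expanding the square and using (6),

$$\|Z_{U,n}\|^2=\sum_{t\in U,\ t\le n}\big(2e_tw_t+e_t^2\|\phi_h\|^2\big)\le2\lambda_0\theta R^2+\frac{2L}{\lambda_0}+\theta\le\frac{R^2}2+9\theta L.$$

Hence $R^2\le18\theta L$. The sequence $Z_{U,N}$ is supported on $U-G$. Therefore, for every $x\in\mathbb R^N$,

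$$\sum_{t\in U}e_t(\phi_hx)_t=\sum_{u=1}^NZ_{U,N}(u)\,x_u\le\sqrt{18\theta L}\,\|x\|_{U^+}.\tag{7}$$

**Step 3: comparison at one scale.** Put $v=\mu-\hat y$ and $m_h=\operatorname{pen}_h(\mu)$. Let $\mathcal A$ consist of the tiles with $\|\chi_h\mu\|_{U^+}>1$, and let $A$ be their union. By definition,

$$|\mathcal A|+\sum_{U\notin\mathcal A}\|\chi_h\mu\|_{U^+}=m_h.$$

Since $\psi_hv=\psi_h\mu+f$,

$$\langle e,\psi_hv\rangle=\sum_{t\in A}e_t(\psi_hv)_t+\sum_{t\notin A}e_t(\psi_h\mu)_t+\sum_{t\notin A}e_tf_t.\tag{8}$$

For the first sum, apply (7) with $x=\chi_hv$, followed by Cauchy–Schwarz and Lemma 2(c). The sum is at most

$$\sqrt{18\theta L\,7^dm_h}\,\|\chi_hv\|\le\frac\beta2\|\chi_hv\|^2+\frac{9\theta\,7^dLm_h}{\beta}.$$

For the second sum, apply (7) with $x=\chi_h\mu$. The sum is at most $\sqrt{18\theta L}\,m_h$.

For the third sum, note that $\|\psi_hv\|\le2^d\|\chi_hv\|$ and $\|\psi_h\mu\|_U\le2^d\|\chi_h\mu\|_{U^+}$. For $U\notin\mathcal A$, the norm $\|\chi_h\mu\|_{U^+}$ is at most one and so bounds its own square. Thus

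$$\sum_{t\notin A}f_t^2\le2\|\psi_hv\|^2+2\sum_{U\notin\mathcal A}\|\psi_h\mu\|_U^2\le2\cdot4^d\big(\|\chi_hv\|^2+m_h\big).$$

Choose $\lambda\in\Lambda$ with $\beta\lambda_0/2\le\lambda\le\beta\lambda_0$. Then $2\cdot4^d\lambda\le\beta/2$, and (5) bounds the third sum by

$$\frac\beta2\big(\|\chi_hv\|^2+m_h\big)+\frac{8\theta L(1+m_h)}{\beta}.$$

Substituting the three bounds into (8) gives

$$\langle e,\psi_hv\rangle\le\beta\|\chi_hv\|^2+\frac{C_dL}{\beta}(1+m_h).$$

**Step 4: summing over scales.** By $\sum_h\psi_h=1$, inequality (4) and Lemma 3,

$$\langle e,v\rangle\le\beta\|v\|^2+\frac{C_dLJ}{\beta}\big(1+\operatorname{cost}(\mu)\big).$$

Finally, $LJ\le C_d\log^{d+1}N$. ∎

### A.3 Proof of Theorem 2

Let $e'_t=\tau-\mathbf 1\{y_t\le\hat y_t\}$. Use the feedback $e_t=0$ if $|\hat y_t|=1$ and $e'_t\hat y_t>0$, and $e_t=e'_t$ otherwise. This feedback is admissible.

Put $v=q-\hat y$. Whenever $e_t\ne e'_t$, the bound $|q_t|\le1$ gives $e'_tv_t\le0=e_tv_t$. Hence $\langle e',v\rangle\le\langle e,v\rangle$.

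The variable $v_t$ is $\mathcal F_{t-1}$-measurable. Monotonicity of $F_t$ and condition (1) give

$$\mathbb E[e'_tv_t\mid\mathcal F_{t-1}]=\big(\tau-F_t(\hat y_t)\big)v_t\ge\kappa v_t^2.$$

Condition (1) at $x=\pm1$ implies $\kappa\le1/2$. If $\kappa<2/N$, the theorem follows from $\|v\|^2\le4N\le8/\kappa^2$. Otherwise, apply Theorem 3 along each sample path with $\mu=q$ and $\beta=\kappa/2$. Taking expectations,

$$\kappa\,\mathbb E\|v\|^2\le\frac\kappa2\,\mathbb E\|v\|^2+\frac{C_d}\kappa(1+s)\log^{d+1}N.$$

Rearranging proves the claim. ∎

### A.4 Proof of Theorem 4

Let $u_1,\dots,u_n\in\mathbb R^N$ have disjoint supports and norm $1/2$. Let $y$ consist of independent uniform signs. Put $x=\sum_j\pm u_j$, choosing each sign to agree with that of $\langle y,u_j\rangle$. Then $x\in[-1,1]^N$.

For $X=\langle y,u_j\rangle$ we have $\mathbb EX^2=1/4$ and $\mathbb EX^4\le3(\mathbb EX^2)^2$. Hölder's inequality gives $\mathbb E|X|\ge1/(2\sqrt3)$. Therefore

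$$\mathbb E\|y-x\|^2\le N-\frac n{\sqrt3}+\frac n4\le N-\frac n4.$$

Every forecaster has $\mathbb E\|y-\hat y\|^2\ge N$, so some $y$ gives regret at least $n/4$. Choosing $u_j=\delta_j/2$ proves the first assertion.

For the second, let $m=\max\{1,\lfloor N/(4n)\rfloor\}$, so that $m\ge N/(8n)$. Form each $u_j$ by placing the coefficients of $a_m^2/(2\|a_m^2\|)$ at $2m-1$ consecutive positions of one residue class modulo $\ell$.

There is room for $n$ disjoint bumps. If $m=1$, they are single points. Otherwise each block of $2m\ell$ consecutive times holds $\ell$ bumps, and there are at least $\lfloor2n/\ell\rfloor\ge n/\ell$ such blocks.

We have $\|a_m^2\|\ge(2m)^{-1/2}$ and $\|(1-z)^ra_m^2\|_1\le(2/m)^r$ for $r\in\{1,2\}$. Hence

$$\|(1-B^\ell)^rx\|_1\le3n\,m^{1/2-r}\le(8n)^{r+1/2}N^{1/2-r}.$$

Raising this to the power $2/(2r+1)$ completes the proof. ∎

### A.5 Proof of Theorem 5

We use the strong NP-completeness of the rectilinear Steiner tree problem (Garey and Johnson, 1977), in the following form. The input consists of an integer $m$ in unary, $n\ge2$ distinct terminals in $\{1,\dots,m\}^2$, and an integer $s$. The question is whether some connected subgraph of the grid $\mathbb Z^2$ with at most $s$ edges contains every terminal.

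We may assume $s<m^2$, since otherwise the answer is yes. By clamping coordinates, any such subgraph can be taken inside $\{1,\dots,m\}^2$.

Put $k=4m^2$, $N=k^2$ and $\iota(i,j)=i+kj$. Let $b\in\mathbb Z^N$ equal $n-1$ at the image under $\iota$ of the first terminal, $-1$ at the images of the others, and zero elsewhere. Set

$$y=(1-B)^{-1}(1-B^k)^{-1}b.$$

This integer vector is computable in polynomial time. Rescaling it into $[-1,1]^N$ does not change the answer, so we work with $y$ itself.

The substitutions $u=(1-B)T$ and $v=(1-B^k)S$ are invertible. They turn $y=T+S$ into

$$(1-B^k)u+(1-B)v=b.\tag{9}$$

Regard $u_t$ as a real flow on the edge $t\to t+k$, and $v_t$ as a real flow on the edge $t\to t+1$. Equation (9) says that the net outflow at each $t\in\{1,\dots,N\}$ is $b_t$. The number of edges carrying flow is $\|u\|_0+\|v\|_0$.

Suppose that the Steiner instance has a solution inside the square. Its image under $\iota$ is connected and contains the support of $b$. Since the entries of $b$ sum to zero, this image carries a flow satisfying (9) on at most $s$ edges.

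Conversely, suppose that a flow satisfying (9) uses at most $s$ edges. Consider the connected component of its support that contains the image of the first terminal. Every vertex of this component is at most $m+km+sk\le N$, so the entries of $b$ on it sum to zero. It therefore contains the images of all the terminals.

Lift a spanning tree of the component to $\mathbb Z^2$, starting at the first terminal. Replace steps $\pm1$ by horizontal unit steps and steps $\pm k$ by vertical unit steps. Let $p$ be a terminal and $p'$ the lift of $\iota(p)$. Then $\iota(p')=\iota(p)$, and the first coordinates of $p$ and $p'$ differ by at most $m+s<k$. Hence $p'=p$. The lifted tree is a connected subgraph with at most $s$ edges that contains every terminal. ∎
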